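# WHEN ANTIPOLARITY COMMUTES WITH GEOMETRIC MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a finite family of antigauges on a pointed, solid convex cone in $R^n$ *coherent* if the antipolar of each weighted geometric mean is a constant multiple of the same mean of the antipolars. With no smoothness assumed, the logarithm of the constant is shown to be a Jensen–Shannon divergence of probability vectors on at most $n$ points. Coherence is then characterized for *regular* families: those with $C^2$ members whose logarithms have a steep sum with nonsingular Hessian. The open cone must be partitioned into simplicial cones, each the image of a linear projection that decreases no member, and on all of them the members are monomials with the same exponents. If $n\le4$, or if the cone is an orthant, a regular coherent family consists of monomials in a global system of generalized Cholesky pivots. This can fail for every $n\ge6$. The case $n=5$ is left open.

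AMS Subject Classification: Primary 90C25; Secondary 52A41

Key Words: Antigauges, Supremal convolution, Symmetric duality, Weighted barriers

## EXPLANATION

In concave programming, a sum in one problem becomes a convolution in the dual, and evaluating a convolution requires an auxiliary optimization. For weighted logarithms of the coordinates this extra work disappears, since sum and convolution differ by a constant. The paper asks which other logarithmic utilities share this property. Under smoothness assumptions, they turn out to be assembled from copies of the coordinate example, one through each point.

**1. Introduction.** Let $\gamma_1,\dots,\gamma_k$ be antigauges, that is, nonnegative, concave, positively homogeneous functions, on a common convex cone. For each $w$ in the unit simplex $\Delta\subset R^k$, the mean $\gamma^w=\prod\gamma_i^{w_i}$ is another antigauge. We call the family *coherent* if its antipolars satisfy

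$$(\gamma^w)^\circ=c(w)\prod_i(\gamma_i^\circ)^{w_i}\qquad(w\in\Delta)\tag{1.1}$$

on the interior of the dual cone, for some constants $c(w)>0$. Which families are coherent, and which functions $c$ occur?

The question comes from McLinden's 1977 duality model [9]. Symmetry is obtained there by pairing sums with convolutions, at the price of a suboptimization. Among the objectives offered in [9, §7] are the utilities $\ln\gamma$. Condition (1.1) says that the sum and the supremal convolution of the utilities $w_i\ln\gamma_i$ differ by a constant, so that no suboptimization is needed. The coordinates on an orthant are coherent, with $c(w)=\prod w_i^{-w_i}$. This is why the hyperbolic set $\{\xi>0\mid\xi_1\cdots\xi_n\ge n^{-n/2}\}$ is its own antipolar. (The bound is printed as $1/n$ in [9].)

In 1961, Eisenberg [3] used the convolution just mentioned to aggregate consumers. The work of Vinberg [13] in 1963 and Gindikin [6] in 1964 supplies coherent families on all homogeneous cones, the simplest being the Cholesky pivots of a positive definite matrix. Chua [2] used the resulting weighted barriers in interior point methods. For the general theory of antigauges see [1, 10].

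The closest structural results known to us are algebraic. Sato [12] showed that the functions playing the role of $c$ for regular prehomogeneous vector spaces are built from linear forms. Kapranov [8] and Huh [7] reached conclusions of the same kind from birationality, and Etingof, Kazhdan and Polishchuk [4] studied the related multiplicative Legendre transform. Our argument with logarithms in §3 is in the spirit of these results. Here, however, there is no group and no rationality, and the solutions involve arbitrary functions.

Notation is fixed in §2. In §3 we determine $c$ for every coherent family. The main result, Proposition 5 in §4, characterizes coherence for regular families by the existence of a monomial "frame" at each point. In §5 we ask when the frames come from global pivots, and §6 shows that they need not.

**2. Antigauges and their logarithms.** Let $P\subset X=R^n$ be a closed, pointed convex cone with nonempty interior $\Omega$. Let $P^*$ be its dual cone, with interior $\Omega^*$. An *antigauge* on $P$ is an upper semicontinuous, concave, positively homogeneous function $\gamma:P\to[0,\infty)$ which is positive on $\Omega$. Its *antipolar*

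$$\gamma^\circ(v)=\inf_{x\in\Omega}\ \langle x,v\rangle/\gamma(x)$$

is an antigauge on $P^*$, and $\gamma^{\circ\circ}=\gamma$. Conjugates and subdifferentials are taken in the concave sense. One has $(\ln\gamma)^*=1+\ln\gamma^\circ$ [9, §7, Example 1].

Put $f_i=\ln\gamma_i$ and $g_i=\ln\gamma_i^\circ$, with value $-\infty$ off the cones. For $a\in R^k$ write $f_a=\sum a_if_i$ and $g_a=\sum a_ig_i$. For $w>0$ let $|w|=\sum w_i$. Coherence gives

$$f_w^*=g_w+\kappa(w),\qquad \kappa(w)=|w|\bigl(1-\ln|w|+\ln c(w/|w|)\bigr)\qquad(w>0).\tag{2.1}$$

This holds first on $\Omega^*$, and then everywhere because both sides are closed. Taking conjugates gives $g_w^*=f_w+\kappa(w)$.

For fixed $v\in\Omega^*$, the function $w\mapsto\ln(\gamma^w)^\circ(v)$ is a finite-valued infimum of affine functions on $\Delta$. It is therefore continuous [11, Theorem 10.2]. Thus $c$ is continuous, and the antipolar family is coherent with the same $c$.

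An *exponent matrix* is a nonnegative $m\times k$ matrix $L$ whose columns $L_1,\dots,L_k$ each sum to one. We write $\ell_j(w)=(Lw)_j$. It is *reduced* if its rows are nonzero and pairwise nonproportional. The entropy of a probability vector is $E(\pi)=-\sum\pi_j\ln\pi_j$. Factors with exponent zero are read as $1$.

**3. The constant of proportionality.** In this section the family is coherent, and no smoothness is assumed.

By Alexandrov's theorem [5, §6.4], at almost every $x\in\Omega$ all the $f_i$ have expansions

$$f_i(x+y)=f_i(x)+\langle y,\nabla f_i(x)\rangle-\tfrac12\langle y,H_iy\rangle+o(|y|^2),$$

with $H_i$ symmetric and positive semidefinite. Fix such an $x$ and write $H_a=\sum a_iH_i$. Expanding the identity $f_i((1+s)(x+y))=f_i(x+y)+\ln(1+s)$ yields

$$\langle x,\nabla f_i(x)\rangle=1,\qquad H_ix=\nabla f_i(x).\tag{3.1}$$

For $w>0$ the form $H_w$ is positive definite on $X/\bigcap_i\ker H_i$. Working in that quotient, define

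$$C_w(a,b)=\langle H_w^{-1}H_ax,\,H_bx\rangle .$$

This is a rational function of $w$ with no pole in the open orthant.

PROPOSITION 1. *The function $\kappa$ is smooth and has Hessian $-C_w$. In particular, $C_w$ does not depend on $x$.*

PROOF. Fix $w>0$ and $a\in R^k$, and put $v=\nabla f_w(x)$. Then $f_w^*(v)$ is finite, so each $g_i(v)$ is finite by (2.1). Moreover $x\in\partial g_w(v)$. By the sum rule [11, Theorem 23.8], $x=\sum w_iz_i$ with $z_i\in\partial g_i(v)$.

Let $\bar y=\sum a_iz_i$. For small $|\varepsilon|$ we have $x+\varepsilon\bar y\in\partial g_{w+\varepsilon a}(v)$, so this point minimizes $\langle\cdot,v\rangle-f_{w+\varepsilon a}$. For any fixed $y$, the value of that function at $x+\varepsilon y$ is

$$f_w^*(v)-\varepsilon f_a(x)+\varepsilon^2\bigl[\tfrac12\langle y,H_wy\rangle-\langle y,H_ax\rangle\bigr]+o(\varepsilon^2).$$

Hence $\bar y$ minimizes the bracket, which means

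$$H_w\bar y=H_ax.\tag{3.2}$$

The minimum is $-\frac12C_w(a,a)$, and (2.1) gives

$$\kappa(w+\varepsilon a)=\kappa(w)-\varepsilon\bigl(f_a(x)+g_a(v)\bigr)-\tfrac12\varepsilon^2C_w(a,a)+o(\varepsilon^2).$$

By Schwarz's theorem, a continuous function on an interval whose second symmetric derivative vanishes everywhere is affine. Subtracting a second primitive, we conclude that $\kappa$ is $C^2$ along lines, with second derivative $-C$. Thus, whenever $w+a>0$,

$$\kappa(w+a)=\kappa(w)-f_a(x)-g_a(v)-\int_0^1(1-t)\,C_{w+ta}(a,a)\,dt .$$

The right side is smooth in $a$. ∎

PROPOSITION 2. *For every coherent family there is a reduced exponent matrix $L$ with $m\le n$ rows such that*

$$\ln c(w)=E(Lw)-\sum_iw_iE(L_i)\qquad(w\in\Delta).\tag{3.3}$$

*It is unique up to the order of its rows, and*

$$C_w(a,b)=\sum_{j=1}^m\frac{\ell_j(a)\,\ell_j(b)}{\ell_j(w)}.\tag{3.4}$$

PROOF. Fix $u>0$. For $a>0$, the operator $S=H_u^{-1}H_a$ is self-adjoint and positive for the inner product $H_u$. In the quotient, write $x=\sum_{j=1}^mx_j$, where the $x_j$ are nonzero eigenvectors with distinct eigenvalues $\lambda_j>0$.

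The number $m\le n$ is the dimension of $\operatorname{span}\{x,Sx,S^2x,\dots\}$. Choose $a$ to maximize it. Then $m$ is constant on a ball about $a$. On that ball the minimal polynomial of $x$ under $S$ has smooth coefficients and simple roots, so the $\lambda_j$ and $x_j$ depend smoothly on $a$.

Define linear forms $\ell_j(b)=\langle x_j,H_bx\rangle$, which for the moment may depend on $a$. Orthogonality gives $\ell_j(u)>0$ and $\ell_j(a)=\lambda_j\ell_j(u)$. Also

$$C_{u+ta}(a,b)=\sum_j\frac{\lambda_j\,\ell_j(b)}{1+t\lambda_j}\qquad(t\ge0).$$

Integrating in $t$ and using Proposition 1, we get

$$\partial_b\kappa(u)-\partial_b\kappa(u+ta)=\sum_j\ell_j(b)\ln(1+t\lambda_j).\tag{3.5}$$

Differentiate with respect to $a$ in a direction $d$, and denote this derivative by a dot. The left side becomes $tC_{u+ta}(b,d)$. It follows that $\sum_j\dot\ell_j(b)\ln(1+t\lambda_j)$ is rational in $t$. Its $t$-derivative has residue $\dot\ell_j(b)$ at $-1/\lambda_j$, whereas the derivative of a rational function has no nonzero residues. So the $\ell_j$ are independent of $a$ on the ball.

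Since $1+t\lambda_j=\ell_j(u+ta)/\ell_j(u)$, differentiating (3.5) now gives (3.4) for an open set of $w$. It therefore holds as an identity of rational functions.

The $\ell_j$ are pairwise nonproportional because the $\lambda_j$ are distinct. If one of them vanished in the open orthant, it would vanish at a point there where no other does, and $C_w(u,u)$ would have a pole. So all have nonnegative coefficients. By (3.1), $\sum_j\ell_j(b)=\sum_ib_i$. Hence they are the rows of a reduced exponent matrix.

By (3.4), $\kappa$ differs from $-\sum\ell_j\ln\ell_j$ by an affine function. So $\ln c(w)-E(Lw)$ is affine on $\Delta$, by continuity. Since $c=1$ at the vertices, (3.3) follows. Conversely (3.3) implies (3.4), whose poles and residues determine the $\ell_j$. ∎

The right side of (3.3) is the Jensen–Shannon divergence of the columns of $L$. Every exponent matrix is realized by the monomials $\gamma_i(\xi)=\prod_j\xi_j^{L_{ji}}$ on $R^m_+$.

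COROLLARY 2A. *The function $f_b$ is constant on $\Omega$ if and only if $Lb=0$. Hence the logarithms of a coherent family span at most $n$ dimensions modulo constants, and $c\equiv1$ only when all members are proportional.*

PROOF. At almost every $x$, the gradient $\nabla f_b(x)=H_bx$ vanishes exactly when $C_u(b,b)=0$, that is, when $Lb=0$. Since $f_b$ is locally Lipschitz, the first assertion follows. If $c\equiv1$, strict concavity of $E$ makes all columns of $L$ equal. ∎

**4. Frames.** Call a family *regular* if each $\gamma_i$ is $C^2$ on $\Omega$, and $\sum f_i$ has negative definite Hessian and is *steep*. The latter means that the norm of its gradient tends to infinity at each boundary point. Steepness is automatic when $\prod\gamma_i$ vanishes on the boundary. Individual members may have singular Hessians, and may even be linear.

Each $\nabla f_i$ takes values in the pointed cone $P^*$. So in a regular family every $f_w$ with $w>0$ is steep and has negative definite Hessian. By [11, Theorem 26.5], $\nabla f_w$ is then a $C^1$ diffeomorphism of $\Omega$ onto $\Omega^*$ with inverse $\nabla f_w^*$, and $f_w^*$ is steep.

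Let $L$ be an exponent matrix. An *$L$-frame* at $x\in\Omega$ consists of vectors $x_1,\dots,x_m\in P$ and $\theta_1,\dots,\theta_m\in P^*$ such that

$$x=\sum_jx_j,\qquad\langle x_l,\theta_j\rangle=\delta_{lj},$$

and

$$\gamma_i(z)\le\gamma_i(x)\prod_j\langle z,\theta_j\rangle^{L_{ji}}\qquad(z\in\Omega,\ 1\le i\le k),\tag{4.1}$$

with equality on the *cell* $\{\sum\beta_jx_j\mid\beta>0\}$. In other words, the $\gamma_i$ are monomials on the cell, and the projection $z\mapsto\sum\langle z,\theta_j\rangle x_j$ of $\Omega$ onto the cell decreases none of them.

We now construct frames for a regular coherent family. By (2.1), $g_w$ is $C^2$ on $\Omega^*$ for all $w>0$, and hence so is each $g_i$. The antipolar family is thus regular and coherent, with the same matrix $L$. Write $\tilde H_b=-\nabla^2g_b$. At $v=\nabla f_w(x)$ we have $\tilde H_w(v)=H_w(x)^{-1}$, and (3.2) reads

$$\nabla g_b(\nabla f_w(x))=H_w^{-1}H_bx.\tag{4.2}$$

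Fix $u,a>0$ for which the ratios $\lambda_j=\ell_j(a)/\ell_j(u)$ are distinct, and put $p_j=\ell_j(u)$. With $S=H_u^{-1}H_a$, formula (3.4) gives, at every $x\in\Omega$,

$$\langle(I+tS)^{-1}x,H_bx\rangle=C_{u+ta}(u,b)=\sum_j\frac{\ell_j(b)}{1+t\lambda_j}.$$

Taking $b=u$ shows that $x$ has exactly $m$ nonzero eigencomponents $x_j=x_j(x)$, with eigenvalues $\lambda_j$ and with $\langle x_j,H_ux_j\rangle=p_j$. Taking general $b$ shows that $\langle x_j,H_bx\rangle=\ell_j(b)$.

Put $\theta_j(x)=H_ux_j/p_j$, so that $\langle x_l,\theta_j\rangle=\delta_{lj}$. The identity $C_u(b,b)=\sum\ell_j(b)^2/p_j$ says that Bessel's inequality for $H_u^{-1}H_bx$, relative to the orthogonal system $(x_j)$, is an equality. Therefore

$$\nabla f_b(x)=\sum_j\ell_j(b)\,\theta_j(x).\tag{4.3}$$

So far the $x_j$ have no evident relation to the cone. The next step supplies one.

PROPOSITION 3. *For a regular coherent family, the vector fields $x_j$ are $C^1$ and take their values in $P$.*

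PROOF. By (4.2), for $s>0$ and $t\ge0$,

$$Y(s,t,x):=\nabla g_u(\nabla f_{su+ta}(x))=\sum_j\frac{x_j(x)}{s+t\lambda_j}.\tag{4.4}$$

Thus $x_j$ is a fixed linear combination of finitely many of the $C^1$ fields $Y(s,t,\cdot)$, and is itself $C^1$. The chain rule gives

$$(D_xY)Y=-\nabla^2g_u\,H_{su+ta}Y=-\nabla^2g_u\,\nabla f_u(x)=-\partial_sY.$$

Setting $t=1$, we obtain

$$\sum_{j,l}\frac{(Dx_j)x_l}{(s+\lambda_j)(s+\lambda_l)}=\sum_j\frac{x_j}{(s+\lambda_j)^2}.$$

Both sides are rational in $s$. Their double poles show that $(Dx_j)x_j=x_j$.

The integral curve of $x_j$ through $x$ is consequently $z(\tau)=x+(e^\tau-1)x_j(x)$, and $x_j(z(\tau))=e^\tau x_j(x)$, for as long as the curve stays in $\Omega$. Along it,

$$\langle z,\nabla f_u(z)\rangle=|u|,\qquad\langle x_j(x),\nabla f_u(z)\rangle=e^{-\tau}p_j>0.$$

Hence $\langle x,\nabla f_u(z)\rangle\le|u|$ for $\tau\ge0$. Since $x\in\Omega$ and $\nabla f_u(z)\in P^*$, the gradient stays bounded. By steepness the curve never reaches the boundary. So $\Omega$ contains a ray in the direction $x_j(x)$, and $x_j(x)\in P$. ∎

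PROPOSITION 4. *For a regular coherent family, the fields $\theta_j$ are $C^1$ and take their values in $P^*$. For each $\beta>0$ in $R^m$, the map $T_\beta x=\sum\beta_jx_j(x)$ is a $C^1$ diffeomorphism of $\Omega$, and*

$$x_j\circ T_\beta=\beta_jx_j,\qquad\theta_j\circ T_\beta=\theta_j/\beta_j.\tag{4.5}$$

PROOF. Apply the construction and Proposition 3 to the antipolar family. Each $v\in\Omega^*$ splits as $\sum v_j(v)$, where the $v_j$ are $C^1$, lie in $P^*$, and satisfy

$$\tilde H_av_j=\lambda_j\tilde H_uv_j,\qquad\langle\tilde H_uv_j,v_j\rangle=p_j.$$

Let $t>0$, $w=u+ta$, $\mu_j=1+t\lambda_j$ and $v=\nabla f_w(x)$. The numbers

$$q_{lj}=\langle x_l(x),v_j(v)\rangle$$

are nonnegative. Since $v=H_wx$ and $x=\tilde H_wv$, the $j$-th row sum and the $j$-th column sum of $(q_{lj})$ both equal $\mu_jp_j$.

The antipolar version of (4.4) is $\nabla f_u(x)=\sum v_j/\mu_j$. Pairing it with $\sum x_l/\mu_l$ gives $\sum q_{lj}/(\mu_l\mu_j)=\sum p_l/\mu_l$. Hence

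$$\sum_{l,j}q_{lj}\Bigl(\frac1{\mu_l}-\frac1{\mu_j}\Bigr)^2=0.$$

All terms are nonnegative and the $\mu_j$ are distinct. So $(q_{lj})$ is diagonal, with $q_{jj}=\mu_jp_j$. The squared length of $v_j-H_wx_j$ in the inner product $H_w^{-1}=\tilde H_w$ is therefore $\mu_jp_j-2\mu_jp_j+\mu_jp_j=0$. This proves

$$v_j(v)=\mu_jp_j\,\theta_j(x),\qquad x_j(x)=\mu_j\,\tilde H_u(v)\,v_j(v).\tag{4.6}$$

By continuity (4.6) also holds for $t=0$. In particular, $\theta_j=p_j^{-1}v_j\circ\nabla f_u$ is $C^1$ and lies in $P^*$.

Now let $x'=\nabla g_u(v)$. The map $x\mapsto x'$ is a bijection of $\Omega$, and it equals $T_{1/\mu}$ by (4.4). Compare (4.6) for $(x,v)$ with the case $t=0$ of (4.6) for $(x',v)$. The result is (4.5) for $\beta=1/\mu$.

The vectors $\beta>0$ for which $T_\beta$ is a bijection satisfying (4.5) form a group under coordinatewise multiplication, with $T_\beta T_{\beta'}=T_{\beta\beta'}$. This group contains every product $\mu(t_1)\cdots\mu(t_m)$. The logarithm of that product has as Jacobian the Cauchy matrix $\bigl(\lambda_j/(1+t_r\lambda_j)\bigr)$, which is nonsingular for distinct $t_r$. The group thus has an interior point, and so it is the whole open orthant. Finally, both $T_\beta$ and its inverse $T_{1/\beta}$ are $C^1$. ∎

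PROPOSITION 5. *A regular family is coherent if and only if, for some exponent matrix $L$, there is an $L$-frame at every point of $\Omega$. One may take the reduced matrix of Proposition 2. The frames are then unique, they are $C^1$ functions of the point, and their cells partition $\Omega$.*

PROOF. Suppose the family is coherent. By (4.3) and (4.5),

$$\nabla f_i(T_\beta x)=\sum_jL_{ji}\,\theta_j(x)/\beta_j.\tag{4.7}$$

Integrating in $\beta$ gives $\gamma_i(T_\beta x)=\gamma_i(x)\prod\beta_j^{L_{ji}}$. Given $z\in\Omega$, take $\beta_j=\langle z,\theta_j(x)\rangle>0$. Concavity and homogeneity yield

$$\gamma_i(z)\le\gamma_i(T_\beta x)\,\langle z,\nabla f_i(T_\beta x)\rangle=\gamma_i(T_\beta x),$$

which is (4.1). The cells are the orbits of the group $(T_\beta)$, so they partition $\Omega$.

Next, consider any frame of a regular family. The two sides of (4.1) touch along the cell, so their gradients agree there. Differentiating along the cell gives

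$$H_wx_j=\ell_j(w)\,\theta_j.\tag{4.8}$$

In particular, no row of $L$ vanishes.

Suppose there are $L$-frames at all points. Any $v\in\Omega^*$ has the form $\nabla f_u(x)=\sum p_j\theta_j$, with $p=Lu>0$. Let $w\in\Delta$ and $\pi=Lw$. By (4.1), the infimum defining $(\gamma^w)^\circ(v)$ may be taken over the cell of $x$. The arithmetic-geometric mean inequality then gives

$$(\gamma^w)^\circ(v)=\inf_{\beta>0}\frac{\sum p_j\beta_j}{\gamma^w(x)\prod\beta_j^{\pi_j}}=\frac1{\gamma^w(x)}\prod_j\Bigl(\frac{p_j}{\pi_j}\Bigr)^{\pi_j}.\tag{4.9}$$

Comparing with the vertices of $\Delta$ proves (1.1), with $c$ as in (3.3).

For uniqueness, take any frame and merge proportional rows as follows. For each maximal class $J$ of such rows, put $\ell_J=\sum_{j\in J}\ell_j$ and write $\ell_j=\alpha_j\ell_J$. Set

$$x_J=\sum_{j\in J}x_j,\qquad\theta_J=\sum_{j\in J}\alpha_j\theta_j.\tag{4.10}$$

The merged data still satisfy (4.8). Given two frames at $x$, choose $u,a>0$ so that the ratios $\ell_J(a)/\ell_J(u)$ are distinct within each. For both frames, the $x_J$ are then the eigencomponents of $x$ under $H_u^{-1}H_a$. These determine $\ell_J(w)=\langle x_J,H_wx_J\rangle$, and then $\theta_J$ by (4.8). So every frame merges to the one constructed above. ∎

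COROLLARY 5A. *For a regular coherent family, $m$ is at most the greatest number of nonzero faces in a chain of faces of $P$. If $m=n$, then $P$ is simplicial and the $\gamma_i$ are monomials in its coordinates.*

PROOF. The faces $F_j=\{z\in P\mid\langle z,\theta_l\rangle=0\text{ for all }l>j\}$ increase with $j$, and $x_j\in F_j\setminus F_{j-1}$. If $m=n$, the projection onto a cell is the identity. ∎

Thus $m\le r$ on the cone of positive semidefinite $r\times r$ matrices, and $m\le2$ on a second-order cone. The next corollary extends the conjugacy formula of [9, Proposition 14] to several antigauges.

COROLLARY 5B. *Let the family be regular and coherent, and let $\varphi:(0,\infty)^k\to R$ be nondecreasing. Let $h=\varphi(\gamma_1,\dots,\gamma_k)$ on $\Omega$ and $h=-\infty$ elsewhere. Then $h^*=\varphi^L(\gamma_1^\circ,\dots,\gamma_k^\circ)$ on $\Omega^*$, where*

$$\varphi^L(\tau)=\inf_{\sigma>0}\Bigl\{\sum_j\sigma_j-\varphi\Bigl(\Bigl(\tau_i^{-1}\prod_j(\sigma_j/L_{ji})^{L_{ji}}\Bigr)_{i=1}^k\Bigr)\Bigr\}.$$

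PROOF. Write $v=\sum p_j\theta_j$ as above. Projecting $z$ onto the cell preserves $\langle z,v\rangle$ and does not decrease $h(z)$. On the cell put $\sigma_j=p_j\beta_j$, and use (4.9) at the vertices of $\Delta$. ∎

When $L$ is the identity matrix, $\varphi^L$ is the ordinary monotone conjugate of $\varphi$.

**5. Global factorization.** Call antigauges $\rho_1,\dots,\rho_r$ a *pivot system* if they have an $I$-frame at every point of $\Omega$, where $I$ is the identity matrix. For differentiable $\rho_j$ it suffices that each $x$ split as $\sum x_j$, with $x_j\in P$ and

$$\rho_j\Bigl(\sum_l\beta_lx_l\Bigr)=\beta_j\,\rho_j(x)\qquad(\beta>0).$$

One then takes $\theta_j=\nabla\ln\rho_j(x)$.

Example 1. Write a positive definite $r\times r$ matrix as $x=\sum\rho_j\,t_jt_j^T$, where the $t_j$ are the columns of a unit lower triangular matrix. The pivots $\rho_j$ are Schur complements, hence concave, and their product is $\det x$. They form a regular pivot system attaining the bound in Corollary 5A.

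Example 2. Let $h$ be any $C^2$ function on $R^d$ with positive definite Hessian. On the cone $\{(\sigma,y,\tau)\mid\sigma>0,\ \tau>\sigma h(y/\sigma)\}$, take $\rho_1=\sigma$ and $\rho_2=\tau-\sigma h(y/\sigma)$. This is a regular pivot system, with $x_2=(0,0,\rho_2(x))$. So coherent families can involve an arbitrary function.

Say that a family *factors* if its members are constant multiples of weighted geometric means of a single pivot system. Proposition 5 makes it natural to expect that every regular coherent family factors. The obstruction is as follows, where the $\theta_j$ of §4 are regarded as differential 1-forms.

PROPOSITION 6. *A regular coherent family factors if and only if all the forms $\theta_j$ are closed.*

PROOF. Suppose the family factors through $(\rho_j)$, with exponent matrix $L'$. The frames of the pivot system are $L'$-frames for the family, so $L'$ has no zero row, by (4.8). The differentiable function $\sum f_i$ is thus, up to a constant, a positive combination of the concave functions $\ln\rho_j$. Each of these is therefore differentiable, and its gradient is the corresponding covector of the frame. By (4.10), each form $\theta_j$ of §4 is a constant-coefficient combination of these gradients. So it is closed.

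Conversely, suppose $\theta_j=\nabla\ln\rho_j$ on $\Omega$. Then $\rho_j$ is $C^2$, and it is positively homogeneous because $\langle x,\theta_j\rangle=1$. It remains to prove concavity. For $\sigma>0$, (4.3) and (4.5) give

$$\nabla\sum_j\sigma_j\ln\rho_j=\nabla f_u\circ T_{p/\sigma}.$$

The right side is a diffeomorphism. So the Hessian of $\sum\sigma_j\ln\rho_j$ is nonsingular for every $\sigma>0$. It is negative definite at $\sigma=p$, and hence for all $\sigma>0$ by connectedness. Letting $\sigma$ tend to a unit vector shows that $\ln\rho_j$ is concave. A positive, positively homogeneous function with concave logarithm is concave, so the closure of $\rho_j$ is an antigauge.

By (4.5), $\rho_j(T_\beta x)=\beta_j\rho_j(x)$, so the $\rho_j$ form a pivot system. Integrating (4.3) gives the factorization. ∎

COROLLARY 6A. *A regular coherent family factors if $\operatorname{rank}L=m$ or if $m\ge n-1$. In particular it factors if $n\le4$, or if every nonzero proper face of $P$ is a ray.*

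PROOF. If $\operatorname{rank}L=m$, then (4.3) expresses each $\theta_j$ as a combination of gradients with constant coefficients. This covers $m\le2$, since $L$ is reduced.

For $l\ne j$, the function $z\mapsto\langle x_l(x),\theta_j(z)\rangle$ is nonnegative and vanishes at $z=x$. So $\langle x_l,(D\theta_j)y\rangle=0$ for all $y$. Differentiating $\langle z,\theta_j(z)\rangle=1$ then gives $\langle x_j,(D\theta_j)y\rangle=-\langle y,\theta_j\rangle$. Also $(D\theta_j)x_l=-\delta_{lj}\theta_j$ by (4.5). Together these show that $d\theta_j(x_l,y)=0$ for all $l$ and $y$.

Thus $d\theta_j$ descends to an alternating 2-form on a space of dimension $n-m$, and it vanishes if $n-m\le1$. When $n\le4$, either $m\le2$ or $m\ge n-1$. The assertion about faces follows from Corollary 5A. ∎

COROLLARY 6B. *On $R^n_+$, a regular family is coherent if and only if*

$$\gamma_i(\xi)=\mathrm{const}\cdot\prod_j\rho_j(\xi_{I_j})^{L_{ji}}$$

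*for an exponent matrix $L$, a partition $I_1,\dots,I_m$ of the coordinates, and antigauges $\rho_j$ on the corresponding orthants.*

PROOF. Sufficiency follows from Proposition 5, on taking the blocks of $\xi$ as the $x_j$ and supergradients of the $\ln\rho_j$ as the $\theta_j$.

For necessity, note that $\sum x_j$ and $\sum p_j\theta_j$ are strictly positive, while $x_l$ and $\theta_j$ have disjoint supports for $l\ne j$. So $x_j$ and $\theta_j$ have a common support $I_j$, and these sets partition the coordinates. By continuity the partition does not depend on the point.

For $r\in I_l$ and $s\in I_j$, symmetry of $\nabla^2f_w$ and (4.3) give

$$\ell_l(w)\,\partial_s(\theta_l)_r=\ell_j(w)\,\partial_r(\theta_j)_s\qquad\text{for all }w.$$

If $l\ne j$, both derivatives vanish because the rows are nonproportional. If $l=j$, they are equal. So $\theta_j$ is closed and involves only $\xi_{I_j}$, and Proposition 6 applies. ∎

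**6. A family which does not factor.** We partition a product of two circular cones into cells, letting the position in each factor tilt the cell in the other.

PROPOSITION 7. *For every $n\ge6$ there is a regular coherent pair of antigauges on a cone in $R^n$ which does not factor.*

PROOF. Pair $R^3$ with itself by $[y,y']=y_0y_0'-y_1y_1'-y_2y_2'$. The open cone $\Lambda=\{y\mid y_0>0,\ [y,y]>0\}$ is self-dual. For real $s$ and $\eta$ put

$$n_\pm=\frac{(\cosh(s\pm\eta),\ \sinh(s\pm\eta),\ \pm1)}{\sqrt2\cosh\eta},\qquad\nu=\frac{(\sinh s,\ \cosh s,\ -\sinh\eta)}{\cosh\eta}.$$

Then $[n_\pm,n_\pm]=[n_\pm,\nu]=0$, $[n_+,n_-]=1$ and $[\nu,\nu]=-1$. Differentiation gives

$$Dn_\pm=\pm(\tanh\eta\,ds)\,n_\pm+\alpha_\pm\nu,\qquad\alpha_\pm=\frac{ds\pm d\eta}{\sqrt2\cosh\eta}.$$

For $y=\beta_+n_++\beta_-n_-$, put $x_\pm=\beta_\pm n_\pm$ and $\theta_\pm=n_\mp/\beta_\pm$. As a 1-form, $\theta_\pm$ is

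$$\omega_\pm=[Dy,\theta_\pm]=d\ln\beta_\pm\pm\tanh\eta\,ds.$$

We also have

$$Dy=\omega_+x_++\omega_-x_-+(\beta_+\alpha_++\beta_-\alpha_-)\nu,\qquad D\theta_\pm=-\omega_\pm\theta_\pm+\alpha_\mp\nu/\beta_\pm.$$

Hence, as quadratic forms,

$$[Dy,D\theta_\pm]=-\omega_\pm^2-\frac{\beta_\mp}{\beta_\pm}\alpha_\mp^2-\alpha_+\alpha_-\ \le\ -\frac{ds^2-d\eta^2}{2\cosh^2\eta}.\tag{6.1}$$

Take two copies, indexed by $r=1,2$. Couple them by

$$\tanh\eta_r=\partial\chi/\partial s_r,\qquad\chi=\varepsilon\sin s_1\sin s_2,$$

with $\varepsilon>0$ small.

We claim that $s_1,s_2$ and the four $\beta_{r\pm}>0$ are global smooth coordinates on $\Omega=\Lambda\times\Lambda$. Write the $r$-th component of a point as $y^r=(R_r\cosh\phi_r,R_r\sinh\phi_r,\zeta_r)$, where $|\zeta_r|<R_r$. The conditions $[y^r,\nu_r]=0$ read

$$s_r=\phi_r-\operatorname{arsinh}\bigl((\zeta_r/R_r)\sinh\eta_r(s_1,s_2)\bigr)\qquad(r=1,2).$$

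For small $\varepsilon$ the right side is a contraction in $(s_1,s_2)$, uniformly in the point. So there is a unique solution, and it is smooth. Then $\beta_{r\pm}=[y^r,n_{r\mp}]>0$, which proves the claim.

Define four positively homogeneous functions by

$$\gamma_r=(\beta_{r+}\beta_{r-})^{1/2}=\bigl(\tfrac12[y^r,y^r]\bigr)^{1/2},\qquad\gamma_\pm=(\beta_{1\pm}\beta_{2\pm}\,e^{\pm\chi})^{1/2}.$$

Their logarithmic gradients are $\frac12(\theta_{r+}+\theta_{r-})$ and $\frac12(\theta_{1\pm}+\theta_{2\pm})$. The functions $\gamma_1,\gamma_2$ are concave. By (6.1), the Hessian of $\ln\gamma_\pm$ is at most

$$-\frac14\sum_r\frac{ds_r^2-d\eta_r^2}{\cosh^2\eta_r}.$$

This is nonpositive for small $\varepsilon$, since the $\eta_r$ and their derivatives are uniformly $O(\varepsilon)$. So all four functions are antigauges. Their product is $\frac14[y^1,y^1][y^2,y^2]$, so the family is regular.

On each set where $(s_1,s_2)$ is constant, the gradients have the form (4.7). Row $(r,\pm)$ of $L$ has the entry $\frac12$ in columns $r$ and $\pm$, and zeros elsewhere. As in the proof of Proposition 5, the $x_{r\pm}$ and $\theta_{r\pm}$ form $L$-frames, and the family is coherent. Since $L$ is reduced, these are the frames of §4. But

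$$d\omega_{1+}=\varepsilon\cos s_1\cos s_2\;ds_2\wedge ds_1\not\equiv0.$$

By Proposition 6 the family does not factor.

For $n>6$, multiply the cone by $n-6$ half-lines and adjoin their coordinates to the family. Finally, choose $u,a>0$ in $\Delta$ with distinct ratios $\ell_j(a)/\ell_j(u)$. The pair $\gamma^u,\gamma^a$ is regular and has the same frames, with the reduced matrix $(Lu,La)$. So it is coherent and does not factor. ∎

**7. Concluding comments.** Two questions are not settled here. The first is whether every regular coherent family in $R^5$ factors. By Corollary 6A, a counterexample would have $m=3$ and $\operatorname{rank}L=2$.

The second is whether frames exist without regularity. Proposition 2 produces the exponent matrix for every coherent family. Our proof that the components $x_j$ lie in the cone, however, differentiates them and uses steepness, and that positivity is what forces the matrix $(q_{lj})$ in Proposition 4 to be diagonal. A nonsmooth theory would need a substitute for this step.
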